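# Compressive Independent Component Analysis: Computational Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive independent component analysis (ICA) replaces a dataset by $m$ random linear measurements of its cumulant tensor. For $n$ sources, $m=\mathcal O(n^2)$ Gaussian measurements determine the mixing matrix stably, but no efficient decoder has been proved to attain this. We show that, under the tensor PCA conjecture, none exists. Stable polynomial time decoding of the Gaussian sketch of the 4th order cumulant needs $m\ge n^{3-o(1)}$, and this is tight. For tensors of even order $p$ and rank $n^{\Omega(1)}\le r\le n$, the threshold is $rn^{p/2}$ up to a factor $n^{o(1)}$. At $m=\mathcal O(n^2)$, sampling error alone can make decoding hard. We then construct, unconditionally, a two stage sketch of size $\mathcal O(n^{5/2}\sqrt{\log n})$ for every even order. It satisfies the restricted isometry property and has a polynomial time decoder that is stable on the whole model set. Under the conjecture, the Gaussian ensemble is therefore polynomially suboptimal for efficient decoding.

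## 1 Introduction

Compressive learning (CL) summarises a large dataset by a short vector of averaged features, called a sketch, and fits a model to the sketch alone [2]. Its guarantees usually come from a restricted isometry property (RIP), which shows that least squares over the model set is a stable decoder. For sparse vectors and low rank matrices, the RIP also yields efficient decoders. In CL the least squares problem is generally non-convex and is attacked by heuristics.

Sheehan and Davies [1] developed this programme for ICA. They established a RIP for Gaussian sketches of the 4th order cumulant tensor with $m=\mathcal O(n^2)$. They also proposed two descent algorithms, which succeeded with $m=2n(n+1)$ in experiments with $n\le10$. Since the uncompressed tensor is easy to diagonalise, one might expect that only a convergence proof is missing. In this paper we show that the Gaussian sketch itself creates a hard problem. We determine the sketch size at which the hardness ends, and we design a sketch that goes below it.

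### 1.1 Contributions and Outline

- We reduce tensor PCA to the decoding of Gaussian sketches (Theorem 4.1). The resulting lower bound is tight in both dimension and rank. For ICA it gives the threshold $n^3$, even when all sources have the same kurtosis (Corollary 4.1).
- We treat sketches of i.i.d. data, with no adversarial noise. At $m=\mathcal O(n^2)$, there are bounded sources for which least squares succeeds with $N\gg n^3$ samples, while polynomial time decoders need $N\ge n^{4-o(1)}$ (Theorem 4.2).
- We obtain the uniform recovery guarantee of [1] in polynomial time from a sketch of subcubic size (Theorem 5.1).

| Sketch and decoder | Order 4 | Even order $p$ |
|---|---|---|
| Gaussian, least squares | $n^2$ | $n^2$ |
| Gaussian, polynomial time (sufficient, and necessary under the conjecture) | $n^3$ | $n^{1+p/2}$ |
| Two stage, polynomial time (sufficient) | $n^{5/2}$ | $n^{5/2}$ |

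*Table 1: Sketch sizes for stable recovery on the whole ICA model set, up to factors $n^{o(1)}$.*

Sections 2 and 3 set up the problem. Section 4 gives the lower bounds and Section 5 the algorithm.

### 1.2 Related Works

#### 1.2.1 Gaussian Tensor Sensing

Mu *et al.* [3] recover a tensor of even order $p$ and rank $r$ from $\mathcal O(rn^{p/2})$ Gaussian measurements by reshaping it into a square matrix. Luo and Zhang [4] gave evidence, through low degree polynomials, that about $n^{p/2}$ measurements are needed. That bound does not grow with the rank. For $p=4$ it has the same order as the dimension of the ICA model, so it does not obstruct the claims of [1]. We supply the missing factor $r$, by a reduction that applies to all polynomial time algorithms.

#### 1.2.2 Average Case Reductions

We use Gaussian cloning and random rotations from Brennan *et al.* [5], and partial traces as in Hopkins *et al.* [6]. Brennan and Bresler [7] turned positively spiked covariances into negatively spiked ones by inverting Wishart matrices, and used this for regression problems. Their method needs far more samples than dimensions. We use orthogonal complements, a duality that also appears in Bandeira *et al.* [8].

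#### 1.2.3 Structured Measurements

Shah *et al.* [9] recover a fixed tensor from $\mathcal O(rn)$ noiseless measurements of a few random contractions. Forbes and Shpilka [10] recover all rank $r$ tensors exactly from $nr^{\mathcal O(\log p)}$ noiseless measurements. Neither gives the dimension free stability sought here. Kuleshov *et al.* [11] showed, by a perturbation analysis, that a few random contractions remove the dependence on eigengaps. We use that idea in our projection step. The width bound in Lemma 5.1 follows the sum of squares arguments of [12, 13], which were applied to tensor sensing in [14].

## 2 Background

Throughout, $p\ge4$ is a fixed even integer and $\|\cdot\|$ is the Euclidean or Frobenius norm. The injective norm $\|\mathcal T\|_{\rm inj}$ is the maximum of $\langle\mathcal T,x_1\otimes x_2\otimes\cdots\rangle$ over unit vectors. Constants $c,C$ depend only on parameters declared to be fixed.

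Algorithms are randomised, use real arithmetic and can draw Gaussian variables. Parameters such as $r,m,\sigma$ may vary with $n$ and are specified by $\mathcal O(\log n)$ bits.

### 2.1 Cumulant Based ICA

Whitened data have the form $z=Qs$. The matrix $Q$ is orthogonal with columns $q_i$, and the sources $s_i$ are independent with mean zero and variance one. The order $p$ cumulant tensor of $z$ lies in the model set

$$\mathfrak S=\Big\{\sum_{i=1}^n\lambda_iq_i^{\otimes p}\ :\ Q\in O(n),\ \lambda\in\mathbb R^n\Big\}.$$

For $p=4$, the weight $\lambda_i$ is the kurtosis of $s_i$. The model set of [1] also requires the weights to exceed a small positive constant.

### 2.2 Tensor Principal Component Analysis

Let $\mathcal W\in(\mathbb R^d)^{\otimes h}$ have i.i.d. standard Gaussian entries, and let $v$ be a uniformly random unit vector.

**Conjecture 2.1 (Tensor PCA of order $h$).** Fix $\epsilon>0$ and let $\beta=d^{h/4-\epsilon}$. No polynomial time test distinguishes $\mathcal W$ from $\beta v^{\otimes h}+\mathcal W$ with error probabilities tending to zero along an infinite sequence of $d$.

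This standard conjecture goes back to Richard and Montanari [15]. It is supported by low degree lower bounds [16] and by a reduction from a hypergraph planted clique problem [7]. We use $h=2p$. Our reduction works for every unit $v$, so the prior does not matter.

Two operations can be performed without knowing $v$.

- *Weakening.* Mixing the input with fresh noise lowers the strength $\beta$ to any smaller value.
- *Cloning.* Stack the input with $J-1$ fresh noise tensors and apply an orthogonal matrix with constant first column. This gives $J$ copies of strength $\beta/\sqrt J$ with independent noise.

### 2.3 Concentration Results

A *Gaussian map* into $\mathbb R^m$ has i.i.d. $\mathcal N(0,1/m)$ entries. The width of a symmetric set $\mathfrak K$ is $\omega(\mathfrak K)=\mathbb E\sup_{x\in\mathfrak K}\langle g,x\rangle$, where $g$ is standard Gaussian. We use four known facts.

**(F1)** By a standard net argument, $\|\mathcal W\|_{\rm inj}\le C\sqrt d$, both in expectation and with probability $1-o(1)$.

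**(F2)** [17] Let $\mathfrak K$ be a symmetric subset of the unit ball and $\mathcal B$ a Gaussian map into $\mathbb R^m$. With probability at least $1-2e^{-t^2}$,
$$\sup_{x\in\mathfrak K}\big|\|\mathcal Bx\|-\|x\|\big|\le C(\omega(\mathfrak K)+t)/\sqrt m .$$

**(F3)** [18] For $D\times D$ matrices $M_i$ and i.i.d. standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum g_iM_i\Big\|_{\rm op}\le \sqrt{2\log (2D)}\,\max\Big\{\Big\|\sum M_iM_i^T\Big\|_{\rm op},\Big\|\sum M_i^TM_i\Big\|_{\rm op}\Big\}^{1/2}.$$

**(F4)** [19] For i.i.d. centred isotropic vectors $z_t\in\mathbb R^n$ with bounded subgaussian norm,
$$\mathbb E\Big\|\frac1N\sum_{t=1}^N z_t^{\otimes4}-\mathbb Ez^{\otimes4}\Big\|_{\rm inj}\le C\big(\sqrt{n/N}+n^2/N\big).$$

## 3 Stable Decoding Principles for Cumulant ICA

The sketch analysed in [1] is the Gaussian map
$$\mathcal G(\mathcal Z)=m^{-1/2}\big(\langle A_j,\mathcal Z\rangle\big)_{j=1}^m,$$
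where the $A_j$ are independent standard Gaussian tensors. A linear map $\mathcal A$ has the RIP with constant $\delta$ if, for all $\mathcal Z,\mathcal Z'\in\mathfrak S$,
$$(1-\delta)\|\mathcal Z-\mathcal Z'\|^2\le\|\mathcal A(\mathcal Z-\mathcal Z')\|^2\le(1+\delta)\|\mathcal Z-\mathcal Z'\|^2 .$$
Under the RIP, least squares over $\mathfrak S$ has the following property at every $\mathcal Z\in\mathfrak S$, with $K=2/\sqrt{1-\delta}$.

**Definition 3.1 (Stable decoder).** A decoder for $\mathcal A$ is *$K$-stable at $\mathcal Z$* if the following holds for every $e\in\mathbb R^m$ and $\zeta>0$. Given $\mathcal A$, $y=\mathcal A\mathcal Z+e$ and $\zeta$, it returns $U\in O(n)$ and weights $\hat\lambda$ such that $\hat{\mathcal Z}=\sum_l\hat\lambda_lu_l^{\otimes p}$ satisfies
$$\|\hat{\mathcal Z}-\mathcal Z\|\le K\|e\|+\zeta$$
with probability at least $2/3$ over its own randomness. Polynomial time means polynomial in $n$, $m$ and $\log(2+\|y\|/\zeta)$.

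Our lower bounds concern a weaker goal.

**Definition 3.2 (Locating a source).** A list of unit vectors *locates* $q_i$ if it contains some $x$ with $|\langle x,q_i\rangle|\ge1/2$.

Write $\theta_i(U)=1-\max_l\langle q_i,u_l\rangle^2$. If $\mathcal Z=\sum_{i\le r}q_i^{\otimes p}$, then projecting $\mathcal Z$ onto the span of the tensors $u_l^{\otimes p}$ gives
$$\|\hat{\mathcal Z}-\mathcal Z\|^2\ge r-\sum_l\Big(\sum_{i\le r}\langle q_i,u_l\rangle^p\Big)^2\ge r-\sum_{i\le r}\sum_l\langle q_i,u_l\rangle^4\ge\sum_{i\le r}\theta_i(U).\tag{1}$$
An error of $o(\sqrt r)$ therefore locates all but $o(r)$ of these sources.

## 4 Compressive Independent Component Analysis Theory

Let $Q$ be Haar distributed. Suppose that we observe the tensors $A_j$ together with
$$y_j=\sum_{i=1}^r\langle A_j,q_i^{\otimes p}\rangle+\sigma\eta_j,\qquad j=1,\dots,m,\tag{2}$$
where the $\eta_j$ are independent standard Gaussians.

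**Theorem 4.1 (Hardness of Gaussian Sketches).** *Assume Conjecture 2.1 for order $2p$. Fix $\epsilon\in(0,1)$ and let $d=n-r+1\ge n^\epsilon$. Suppose that*
$$d^\epsilon\le\sigma^2\le d^{p/2},\qquad m\le\sigma^2d^{p/2-\epsilon}.$$
*Then every polynomial time algorithm for model (2) locates an expected fraction at most $d^{-\epsilon/4}$ of $q_1,\dots,q_r$, for all large $n$.*

The proof is given in Section 4.1. The signal in (2) has variance $r$, so a stable decoder must tolerate $\sigma^2$ almost as large as $r$. This is where the rank factor comes from.

**Corollary 4.1 (Sketch Size for Stable Decoding).** *Assume Conjecture 2.1 for order $2p$, fix $\epsilon\in(0,1)$ and let $K\ge1$. In each case below, any polynomial time decoder for $\mathcal G$ is $K$-stable at $\mathcal Z$ with probability $o(1)$ over $Q$ and $\mathcal G$.*

1. *$\mathcal Z=\sum_{i\le n}q_i^{\otimes p}$, with $K=n^{o(1)}$ and $m\le n^{1+p/2-\epsilon}$.*
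2. *$\mathcal Z=\sum_{i\le r}q_i^{\otimes p}$, with $K^2n^\epsilon\le r\le n/2$ and $K^2m\le rn^{p/2-\epsilon}$.*

*Proof.* In case 1, use (2) with $d=\sigma^2=\lfloor n/(K^2\log n)\rfloor$ and $r=n-d+1$. Then $y/\sqrt m=\mathcal G\mathcal Z+e$, where
$$e=\sigma\eta/\sqrt m-\mathcal G\sum_{i>r}q_i^{\otimes p},\qquad\mathbb E\|e\|^2\le2d .$$
In case 2, take $\sigma^2=\lfloor r/(K^2\log n)\rfloor$ and $e=\sigma\eta/\sqrt m$.

In both cases $K\|e\|=o(\sqrt r)$ in probability. Run the decoder with $\zeta=1$. If it is stable with probability bounded away from zero, then by (1) it locates a constant expected fraction of $q_1,\dots,q_r$. This contradicts Theorem 4.1, applied with $\epsilon/2$. ∎

For $p=4$, case 1 gives the bound $n^{3-o(1)}$ for sources of equal kurtosis, as used in the phase transition experiments of [1]. Case 2 shows that at $m=\mathcal O(n^2)$ an efficient decoder must amplify noise by a factor $n^{1/2-o(1)}$.

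The difficulty in proving the theorem is that conditioning on $y_j$ *reduces* the variance of $A_j$ in an unknown direction, whereas adding a spike can only increase it. The next lemma reverses the sign.

**Lemma 4.1 (Reversing a Spike).** *Let $\Sigma=I+\tau aa^T$, where $a\in\mathbb R^P$ is a unit vector and $\tau>0$, and let $1\le k<P$. There is a polynomial time map, not depending on $a$, with the following property. Given $P-k$ independent samples from $\mathcal N(0,\Sigma)$, its output is within total variation distance $\tau k/\sqrt P$ of $k$ independent samples from $\mathcal N(0,\Sigma^{-1})$.*

*Proof.* See Appendix A.

### 4.1 Proof of Theorem 4.1

Suppose that an algorithm exceeds the bound for infinitely many $n$. The vectors $q_1,\dots,q_r$ are exchangeable given the observations, so the algorithm locates $q_1$ with probability greater than $d^{-\epsilon/4}$. Since it can ignore extra measurements, we may take $m=\lfloor\sigma^2d^{p/2-\epsilon}\rfloor$.

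Let $\mathcal Y=\beta v^{\otimes2p}+\mathcal W$, with $\beta=d^{p/2-\epsilon/5}$ and a fixed unit vector $v\in\mathbb R^d$. Put
$$P=d^p,\qquad a=v^{\otimes p}\in\mathbb R^P,\qquad\Sigma=I+\sigma^{-2}aa^T,$$
and note that $m<P$. Clone $\mathcal Y$ into $L=\lceil d^{\epsilon/2}\rceil$ pairs of copies. For large $d$, each copy has strength $\beta_0$ with $\beta_0^2\ge2d^{p-\epsilon}$. We turn each pair into an instance of (2).

**Step 1: the rank one target.** Consider $y_j=\langle A_j,a\rangle+\sigma\eta_j$ with $A_j\sim\mathcal N(0,I_P)$. Then $y\sim\mathcal N(0,(1+\sigma^2)I_m)$, which does not depend on $a$. Given $y$, the rows $A_j$ are independent with laws
$$\mathcal N\big(y_ja/(1+\sigma^2),\ \Sigma^{-1}\big).$$
Let $O_y$ be an orthogonal matrix with first column $y/\|y\|$. Given $y$, the rows of $O_y^TA$ are independent Gaussians with covariance $\Sigma^{-1}$. The first has mean $\mu a$, where $\mu=\|y\|/(1+\sigma^2)$, and the others have mean zero. We draw $y$ ourselves and simulate these rows.

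**Step 2: the first row.** Contract the last $p$ modes of the first copy in $p/2$ pairs, and divide by $d^{p/4}$. The result has law $\mathcal N(\beta_0d^{-p/4}a,I_P)$. Except with probability $e^{-cm}$,
$$\mu^2\le2m/\sigma^2\le\beta_0^2d^{-p/2}.$$
We can then weaken the result to $\mathcal N(\mu a,I_P)$. This law is within total variation distance $\sigma^{-2}\le d^{-\epsilon}$ of $\mathcal N(\mu a,\Sigma^{-1})$.

**Step 3: the other rows.** Reshape the second copy into a $P\times P$ matrix $\beta_0aa^T+W$. Draw $\chi$ distributed as the norm of a standard Gaussian vector in $\mathbb R^P$. Except with probability $e^{-cP}$, we have $\chi^2/\sigma^2\le2P/\sigma^2\le\beta_0^2$.

Weaken the matrix to strength $\chi/\sigma$ and multiply it on the right by a Haar orthogonal matrix. The result is $\sigma^{-1}ag^T+W'$, where $g$ and $W'$ are independent and standard Gaussian. Its columns are therefore i.i.d. $\mathcal N(0,\Sigma)$. Lemma 4.1 with $k=m-1$ supplies the remaining rows, with error at most
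$$\frac{m}{\sigma^2\sqrt P}\le d^{-\epsilon}.$$
Multiplying by $O_y$ yields the rank one target within total variation distance $Cd^{-\epsilon}$.

**Step 4: adding sources.** Extend each $A_j$ to a tensor on $\mathbb R^n$ using fresh Gaussian entries. Add $\sum_{i=d+1}^n\langle A_j,e_i^{\otimes p}\rangle$ to $y_j$, where the $e_i$ are the coordinate vectors. Then apply one Haar matrix $R\in O(n)$ to every mode of every $A_j$.

For an exact rank one target, the rotated tensors are standard Gaussian and independent of $R$. The vectors $Rv,Re_{d+1},\dots,Re_n$ form a Haar distributed $r$-frame. So we have simulated (2), with $q_1=Rv$, within distance $Cd^{-\epsilon}$.

**Step 5: the test.** Run the algorithm on all $L$ instances. The runs are independent, and each locates its $q_1$ with probability at least $d^{-\epsilon/4}/2$. Hence some run succeeds with probability $1-o(1)$.

For each listed vector, undo the rotation and keep the first $d$ coordinates. Declare a spike if one of the resulting vectors $x$ satisfies
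$$\langle\mathcal Y,x^{\otimes2p}\rangle\ge4^{-p}\beta/2 .$$
By (F1), with probability $1-o(1)$ we have $|\langle\mathcal W,x^{\otimes2p}\rangle|\le C\sqrt d=o(\beta)$ throughout the unit ball. On this event, any $x$ with $|\langle x,v\rangle|\ge1/2$ passes when the spike is present, and no vector passes when it is absent. In particular, the test can safely try all the polynomially many values of $n,r,m,\sigma$. This contradicts Conjecture 2.1. ∎

### 4.2 Finite Sample Effects

In ICA the error in the sketch comes from sampling. It is not Gaussian, and it depends on both $Q$ and $\mathcal G$. We now show that it is still enough to cause hardness.

Let $p=4$ and let $\mathcal J$ be the fourth moment tensor of $\mathcal N(0,I_n)$. For i.i.d. samples $z_1,\dots,z_N$ of $z=Qs$, the empirical sketch is
$$\hat y=\mathcal G\Big(\frac1N\sum_{t=1}^Nz_t^{\otimes4}-\mathcal J\Big)=\mathcal G(\mathcal Z+\mathcal E),\tag{3}$$
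where $\mathcal Z$ is the cumulant tensor and $\mathcal E$ is the sampling error.

**Theorem 4.2 (Finite Sample Hardness).** *Assume Conjecture 2.1 for order 8. Fix $\alpha,\epsilon\in(0,1)$, $\kappa\ne0$, and positive integers $M,b$. Let $Q$ be Haar distributed and let $|s_i|\le M$. Suppose that the first $r=\lfloor\alpha n\rfloor$ sources have kurtosis $\kappa$ and the others have kurtosis zero. Let*
$$m\le Mn^2,\qquad n^3\le N\le n^{4-\epsilon}.$$
*Then any polynomial time algorithm, given $\mathcal G$ and the entries of $\hat y$ rounded to the nearest multiple of $n^{-b}$, locates an expected fraction $o(1)$ of $q_1,\dots,q_r$.*

*Proof.* See Appendix B.

By contrast, $\mathbb E\|\mathcal G\mathcal E\|^2=\mathcal O(n^4/N)$, and $\mathcal G$ has the RIP on $\mathfrak S$ for $m=Cn^2$ (see [1] and Remark 1). So by (1), least squares locates almost all of these sources as soon as $N/n^3\to\infty$.

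### 4.3 Discussion

For constant $K$, the exponents in Corollary 4.1 are sharp. A tensor in $\mathfrak S$ with $r$ non-zero weights reshapes into an $n^{p/2}\times n^{p/2}$ matrix of rank $r$ [3]. For $m\ge Crn^{p/2}$, the map $\mathcal G$ has the matrix RIP with high probability [20]. Projected gradient descent then finds a tensor $\mathcal T$ with $\|\mathcal T-\mathcal Z\|\le C\|e\|+\zeta$ [21].

To obtain a mixing matrix from $\mathcal T$, draw a fresh sketch $\mathcal A$ as in Section 5 and decode $\mathcal A\mathcal T$. Since $\mathbb E\|\mathcal A(\mathcal T-\mathcal Z)\|^2=\|\mathcal T-\mathcal Z\|^2$, this loses only a constant factor.

Our lower bounds need some noise, although it may vanish relative to the signal. They do not exclude an unstable algorithm for exact sketches.

## 5 CICA Algorithm

### 5.1 A Two Stage Sketch

The Gaussian sketch makes the decoder pay for all $p$ modes of the tensor. We avoid this by first merging $p-2$ modes into a single mode of length $k=\mathcal O(n)$. Let $\Gamma:(\mathbb R^n)^{\otimes(p-2)}\to\mathbb R^k$ and $\mathcal B:\mathbb R^{n\times n\times k}\to\mathbb R^m$ be independent Gaussian maps, both known to the decoder. Set
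$$\mathcal C=\mathrm{Id}\otimes\mathrm{Id}\otimes\Gamma,\qquad\mathcal A=\mathcal B\circ\mathcal C .$$
Like $\mathcal G$, this map satisfies $\mathbb E\|\mathcal A\mathcal T\|^2=\|\mathcal T\|^2$ for every tensor $\mathcal T$.

**Theorem 5.1 (Uniform Polynomial Time Decoding).** *Fix $\delta\in(0,1/2]$. There are constants $C_1,C_2,K$ such that the following holds for*
$$k=\lceil C_1n\rceil,\qquad m\ge C_2n^{5/2}\sqrt{\log n}.$$
*With probability at least $1-4e^{-n}$, the map $\mathcal A$ has the RIP with constant $\delta$, and Algorithm 1 is a polynomial time decoder that is $K$-stable at every $\mathcal Z\in\mathfrak S$.*

Now let $\mathcal Z^*$ be any tensor and $y=\mathcal A\mathcal Z^*+e$. Treating $\mathcal A(\mathcal Z^*-\mathcal Z)$ as part of the noise gives
$$\|\hat{\mathcal Z}-\mathcal Z^*\|\le\min_{\mathcal Z\in\mathfrak S}\big(\|\mathcal Z^*-\mathcal Z\|+K\|\mathcal A(\mathcal Z^*-\mathcal Z)\|\big)+K\|e\|+\zeta .$$
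Up to constants, this is the information preservation guarantee of [1, Corollary 4.1].

### 5.2 Iterative Projection

We view a $k$-tuple of symmetric $n\times n$ matrices as an element of $\mathbb R^{n\times n\times k}$.

**Definition 5.1 (Separated tuple).** A tuple is *diagonal in the basis $Q$* if it has the form $\mathcal D=\sum_iq_iq_i^T\otimes w_i$. The vectors $w_i$ are its *labels*. It is *$\kappa$-separated* if
$$\|w_i\|^2+\|w_l\|^2\le\kappa\|w_i-w_l\|^2\quad\text{for all }i\ne l .$$

If $\mathcal D'=\sum_lu_lu_l^T\otimes w'_l$ is diagonal in a basis $U$, expanding the square gives
$$\|\mathcal D-\mathcal D'\|^2=\sum_{i,l}\langle q_i,u_l\rangle^2\|w_i-w_l'\|^2.\tag{4}$$

In the following three lemmas, $\mathcal D$ is any 3-separated tuple. They are proved in Appendix C.

**Lemma 5.1 (A Tractable Norm).** *There is a norm $\|\cdot\|_\star$ on tuples, given by a semidefinite program of polynomial size, whose unit ball $\mathfrak K$ lies in the Frobenius unit ball and satisfies*
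$$\omega(\mathfrak K)^2\le C\big(k+n\sqrt{k\log n}\big).$$
*Moreover, $\|\mathcal D-\mathcal D'\|_\star\le6\sqrt n\,\|\mathcal D-\mathcal D'\|$ whenever $\mathcal D'$ is diagonal in some basis.*

**Lemma 5.2 (Alignment).** *Let $U\in O(n)$.*

*(a) If $\mathcal D'$ is diagonal in $U$, then $\sum_i\|w_i\|^2\theta_i(U)\le3\|\mathcal D-\mathcal D'\|^2$.*

*(b) After permuting the columns of $U$ and changing their signs, we have, for all $h\ge2$ and all vectors $c_i$,*
$$\Big\|\sum_i(q_i^{\otimes h}-u_i^{\otimes h})\otimes c_i\Big\|\le2h\Big(\sum_i\|c_i\|^2\theta_i(U)\Big)^{1/2}.$$

**Lemma 5.3 (Approximate Projection).** *There are an absolute constant $C_0$ and an algorithm $\mathcal P$ with the following property. Given a tuple $\mathcal Y$ and $\zeta,\xi>0$, it returns a basis and a tuple $\mathcal D'$ diagonal in that basis. With probability at least $1-\xi$,*
$$\|\mathcal D'-\mathcal D\|\le C_0\|\mathcal Y-\mathcal D\|+\zeta .$$
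*Its running time is polynomial in $n$, $k$, $\log(1/\xi)$ and $\log(2+\|\mathcal Y\|/\zeta)$.*

**Algorithm 1.** Let $c_0>0$ be a small constant. Put $\tau=c_0/\sqrt n$, $\zeta'=c_0\zeta$, $T=\lceil\log_2(2+\|y\|/\zeta')\rceil$ and $\mathcal D_0=0$.

1. For $t=0,\dots,T-1$, compute
$$\mathcal Y_t\in\arg\min_{\mathcal Y}\ \|\mathcal B\mathcal Y-y\|+\tau\|\mathcal Y-\mathcal D_t\|_\star,\qquad\mathcal D_{t+1}=\mathcal P(\mathcal Y_t).$$
Run $\mathcal P$ with tolerance $\zeta'$ and failure probability $1/(10T)$.
2. Let $U$ be the basis of $\mathcal D_T$. Return $U$ and the weights that minimise $\|y-\mathcal A\sum_l\hat\lambda_lu_l^{\otimes p}\|$.

### 5.3 Proof of Theorem 5.1

**The first stage.** Consider a tensor $H=\lambda x^{\otimes(p-2)}-\lambda'x'^{\otimes(p-2)}$. It lies in the $(p-2)$-fold tensor power of a plane. It is therefore a combination of unit rank one tensors with total absolute weight at most $2^{p/2-1}\|H\|$.

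Apply (F1) and (F2) to the set of unit rank one tensors, with $C_1$ large. With probability at least $1-2e^{-n}$, the map $\Gamma$ preserves the squared norm of every such $H$ within a factor $1\pm\delta/3$.

For $\mathcal Z\in\mathfrak S$, the tuple $\mathcal D=\mathcal C\mathcal Z$ has labels $w_i=\lambda_i\Gamma q_i^{\otimes(p-2)}$. The tensors $q_i^{\otimes(p-2)}$ are orthonormal, so $\mathcal D$ is 3-separated and $\|w_i\|^2\ge\lambda_i^2/2$. Applying (4) both before and after $\Gamma$ shows that $\mathcal C$ has the RIP with constant $\delta/3$.

**The second stage.** Use (F2) and Lemma 5.1, with $C_2$ large. With probability at least $1-2e^{-n}$,
$$\big|\|\mathcal B\mathcal H\|-\|\mathcal H\|\big|\le\tau\|\mathcal H\|_\star\quad\text{for all tuples }\mathcal H.\tag{5}$$
For $\mathcal H=\mathcal C(\mathcal Z-\mathcal Z')$, the right side is at most $6c_0\|\mathcal H\|$. Taking $c_0$ small gives the RIP for $\mathcal A$. Neither of the two events depends on $\mathcal Z$ or $e$.

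**Convergence.** Write $y=\mathcal B\mathcal D+e$. By (5), the triangle inequality and the optimality of $\mathcal Y_t$,
$$\begin{aligned}\|\mathcal Y_t-\mathcal D\|&\le\big(\|\mathcal B\mathcal Y_t-y\|+\tau\|\mathcal Y_t-\mathcal D_t\|_\star\big)+\big(\|e\|+\tau\|\mathcal D-\mathcal D_t\|_\star\big)\\&\le2\|e\|+2\tau\|\mathcal D-\mathcal D_t\|_\star\\&\le2\|e\|+12c_0\|\mathcal D-\mathcal D_t\|.\end{aligned}$$
Take $c_0\le1/(24C_0)$. With probability at least $9/10$ every call to $\mathcal P$ succeeds, and then
$$\|\mathcal D_{t+1}-\mathcal D\|\le\tfrac12\|\mathcal D_t-\mathcal D\|+2C_0\|e\|+\zeta'.$$
By (5) and Lemma 5.1, $\|\mathcal D\|\le2(\|y\|+\|e\|)$. Hence $\|\mathcal D_T-\mathcal D\|\le C(\|e\|+\zeta')$.

**The weights.** By Lemma 5.2, some $\mathcal Z^\circ$ in the span of the $u_l^{\otimes p}$ satisfies $\|\mathcal Z^\circ-\mathcal Z\|\le C\|\mathcal D_T-\mathcal D\|$. The least squares step gives
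$$\|\mathcal A(\hat{\mathcal Z}-\mathcal Z)\|\le2\|e\|+\|\mathcal A(\mathcal Z^\circ-\mathcal Z)\| .$$
The RIP now yields $\|\hat{\mathcal Z}-\mathcal Z\|\le K(\|e\|+\zeta')$, with $K$ independent of $c_0$. Finally, take $c_0\le1/K$. ∎

### 5.4 Practicalities

The semidefinite programs need only be solved to a small additive tolerance, at a cost logarithmic in that tolerance. The resulting errors enter additively and are absorbed into $\zeta$.

The projection $\mathcal P$ searches a net in dimension $\mathcal O(\log n)$, so its running time has a large exponent. Algorithm 1 establishes tractability and is not intended as a fast implementation.

## 6 Conclusion

Under the tensor PCA conjecture, a Gaussian sketch of the 4th order cumulant contains the mixing matrix at size $n^2$, but can be decoded stably and efficiently only from size about $n^3$. A different ensemble with the same RIP needs only about $n^{5/2}$ measurements. The RIP alone therefore does not determine which sketch is best for CL.

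Three questions remain open. The first is whether Gaussian sketches stay hard with no noise at all. The second is whether Theorem 4.2 holds when every source has the same non-zero kurtosis. The third is whether the exponent $5/2$ can be lowered for decoders that are stable on the whole model set.

## A Proof of Lemma 4.1

Let $X\in\mathbb R^{k\times P}$ have i.i.d. $\mathcal N(0,\Sigma^{-1})$ rows. Its row space is $V=\Sigma^{-1/2}V_0$, where $V_0$ is a uniformly random $k$-dimensional subspace. Thus $V^\perp=\Sigma^{1/2}V_0^\perp$ has the same law as the span of the given samples. Their orthogonal complement therefore simulates $V$ exactly.

Let $U\in\mathbb R^{P\times k}$ be an orthonormal basis of $V$, and write $X=BU^T$. By the linear Blaschke–Petkantschin formula [22, Theorem 7.2.1], Lebesgue measure on $X$ is a constant multiple of $|\det B|^{P-k}\,dB\,dV$, where $dV$ is the uniform measure on subspaces. Given $V$, the density of $B$ is therefore
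$$f_S(B)=c_{P,k}(\det S)^{P/2}|\det B|^{P-k}\exp\big(-\tfrac12\operatorname{tr}BSB^T\big),\qquad S=U^T\Sigma U .$$

The map outputs $BU^T$ with $B$ drawn from $f_I$. To draw from $f_I$, express a fresh standard Gaussian $k\times P$ matrix in an orthonormal basis of its row space, chosen as a function of that space.

Under $f_I$, rotation invariance gives $\mathbb EB^TB=PI$. The matrix $S-I$ has rank one, with eigenvalue $s=\tau\|U^Ta\|^2$. Hence
$$\mathrm{KL}(f_I\,\|\,f_S)=\tfrac P2\big(s-\log(1+s)\big)\le Ps^2/4 .$$
By Pinsker's inequality, the total variation error is at most $\sqrt P\,\mathbb Es$.

If $x=\Sigma^{-1/2}x_0$, then $\langle x,a\rangle^2/\|x\|^2\le\langle x_0,a\rangle^2/\|x_0\|^2$. So $\|U^Ta\|^2$ is at most the squared norm of the projection of $a$ onto $V_0$, which has mean $k/P$. Thus $\mathbb Es\le\tau k/P$. ∎

## B Proof of Theorem 4.2

We show that, after conditioning, the likelihood ratio between the observations and model (2) has second moment $n^{o(1)}$.

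**A typical event.** Put $\psi(z)=z^{\otimes4}-\mathbb Ez^{\otimes4}$, so that $\mathcal E=N^{-1}\sum_t\psi(z_t)$. Centring does not increase second moments. For independent $z,z'$ we therefore have
$$\mathbb E\langle\psi(z),\psi(z')\rangle^2\le\mathbb E\langle z,z'\rangle^8\le Cn^4.\tag{6}$$
Also $\|\psi(z)\|^2\le Cn^4$, and $\mathbb E\|\psi(z)\|^2=\mathbb E\|z\|^8-\mathcal O(n^2)\ge(1-o(1))n^4$.

Let $L=\log\log n$, and let $\Omega$ be the event
$$\frac{n^4}{2N}\le\|\mathcal E\|^2\le\frac{Cn^4}N,\qquad\|\mathcal E\|_{\rm inj}\le L\sqrt{n/N},\qquad\mathbb E_z\langle\psi(z),\mathcal E\rangle^2\le\frac{Ln^4}N .$$
This event depends on the source samples only, and not on $Q$. It has probability $1-o(1)$. For the first condition, apply Chebyshev's inequality separately to the diagonal and off-diagonal terms of $\|\mathcal E\|^2$, using (6) for the latter. The other two conditions follow from (F4), (6) and Markov's inequality.

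**Fixing the noise level.** Say that the algorithm *succeeds* if it locates $q_i$ for a uniformly random index $i\le r$. Suppose it succeeds with probability at least $c>0$ for infinitely many $n$.

Put $\gamma=n^{-2b-6}$, and partition $\Omega$ according to the value of $\lfloor\|\mathcal E\|/\gamma\rfloor$. There are polynomially many parts. So some part $\Omega'$ has probability $\pi\ge n^{-C}$ and conditional success probability at least $c/2$. Condition on $\Omega'$. There is a multiple $\sigma$ of $\gamma$ with
$$\sigma-2\gamma\le\|\mathcal E\|\le\sigma-\gamma\quad\text{on }\Omega'.$$

Add independent $\mathcal N(0,\sigma^2-\|\mathcal E\|^2)$ noise to each entry of $\sqrt m\,\hat y$, and call the result $y$. Given $Q$ and $\mathcal E$, each $\hat y_j$ is a centred Gaussian. Its density decreases away from zero, so it lies within $t$ of a rounding boundary with probability at most $Ctn^b$. The rounded versions of $\hat y$ and $y/\sqrt m$ therefore differ with probability at most $Cmn^b\sqrt{\gamma\sigma}=o(1)$. Hence the algorithm, run on the rounding of $y/\sqrt m$, succeeds with probability at least $c/3$.

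**The second moment.** Let $\mathbb P_1$ be the law of $(Q,A,y)$. Let $\mathbb P_0$ be the law obtained with $y_j=\langle A_j,\mathcal Z\rangle+\sigma\eta_j$ instead. Given $Q$, consider the vectors
$$\big(A_j,\ (y_j-\langle A_j,\mathcal Z\rangle)/\sigma\big),\qquad j=1,\dots,m .$$
Under $\mathbb P_0$ they are i.i.d. standard Gaussian. Under $\mathbb P_1$, given also $u=\mathcal E/\sigma$, they are i.i.d. $\mathcal N(0,I+\Delta_u)$, where
$$\Delta_u=\begin{pmatrix}0&u\\u^T&0\end{pmatrix},\qquad\|u\|\le1-\gamma/\sigma .$$
For one such vector, the likelihood ratios for $u$ and $u'$ have inner product
$$\det(I-\Delta_u\Delta_{u'})^{-1/2}=(1-\langle u,u'\rangle)^{-1}.$$
This Gaussian integral is also used in [23]. Consequently
$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathbb E\big[(1-\rho)^{-m}\mid\Omega'\times\Omega'\big],\qquad\rho=\frac{\langle\mathcal E,\mathcal E'\rangle}{\sigma^2},\tag{7}$$
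where $\mathcal E'$ is an independent copy of $\mathcal E$ with the same $Q$. On $\Omega'\times\Omega'$ we have $|\rho|\le1-n^{-C}$, so
$$(1-\rho)^{-m}\le X:=\exp\big(m\rho+Cm\rho^2\log n\big).$$

Fix $\mathcal E'$ in $\Omega$ and leave $\mathcal E$ unconditioned. Then $\rho$ is a sum of $N$ independent centred terms. Their total variance is at most $4Ln^{-4}$, and each is bounded in absolute value by $CLn^{-3/2}N^{-1/2}\le CLn^{-3}$.

Let $h=\sqrt{\log n}$. Since $m\le Mn^2$, Bernstein's bound on the moment generating function gives $\mathbb Ee^{2hm\rho}\le e^{CLh^2}$. By Hoeffding's lemma, $\rho$ is subgaussian with variance proxy $CL^2n^{-3}$. So $\mathbb Ee^{2Chm\rho^2\log n}\le2$ for large $n$.

By Cauchy–Schwarz, $\mathbb EX^h\le2e^{CLh^2}$. Jensen's inequality now bounds (7) by
$$\big(2\pi^{-2}e^{CLh^2}\big)^{1/h}=e^{\mathcal O(L\sqrt{\log n})}=n^{o(1)}.$$

**Conclusion.** By Cauchy–Schwarz, the algorithm succeeds under $\mathbb P_0$ with probability $n^{-o(1)}$. After dividing $y$ by $\kappa$, the law $\mathbb P_0$ is model (2). It has $d\asymp n$ and noise variance between $cn^\epsilon$ and $Cn$. This contradicts Theorem 4.1, applied with $\epsilon/2$. ∎

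## C Proofs of Lemmas 5.1–5.3

### C.1 Proof of Lemma 5.1

Write a tuple as an $n^2\times k$ matrix $T$. Let $\mathfrak K$ consist of those $T$ for which
$$\begin{pmatrix}X&T\\T^T&S\end{pmatrix}\succeq0,\qquad\operatorname{tr}X\le1,\qquad\operatorname{tr}S\le1,$$
for some $S$ and some $X$ that is the square reshaping of a fully symmetric 4th order tensor. This set is convex and symmetric, and it contains $xx^T\otimes w$ for all unit vectors $x,w$.

Factoring the block matrix gives $X=FF^T$ and $T=FH^T$ with $\|F\|,\|H\|\le1$. In particular $\|T\|\le1$. Let $\|\cdot\|_\star$ be the norm with unit ball $\mathfrak K$.

**The width.** Let $G=(G_1,\dots,G_k)$ be independent standard Gaussian $n\times n$ matrices. Using the symmetry of $X$, and writing $\otimes$ for the Kronecker product,
$$\langle G,T\rangle^2\le\|F^TG\|^2=\Big\langle X,\sum_jG_j\otimes G_j\Big\rangle\le k+\Big\|\sum_j\big(G_j\otimes G_j-\mathbb E\,G_j\otimes G_j\big)\Big\|_{\rm op}.$$
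Replace the expectation by an independent copy $G'$, and change variables to $(G\pm G')/\sqrt2$. This bounds the mean of the last norm by $2\,\mathbb E\|\sum_jG_j\otimes G_j'\|_{\rm op}$.

Given $G'$, the two variance terms in (F3) are $n\|\sum_jG_j'G_j'^T\|_{\rm op}$ and $n\|\sum_jG_j'^TG_j'\|_{\rm op}$. Both have mean $\mathcal O(n^2k)$. The width bound follows.

**Differences.** Put $\Delta=\|\mathcal D-\mathcal D'\|$. Let $w_{\pi(l)}$ be a label of $\mathcal D$ nearest to $w'_l$, and set $\mathcal D''=\sum_lu_lu_l^T\otimes w_{\pi(l)}$. By (4), $\sum_l\|w_l'-w_{\pi(l)}\|^2\le\Delta^2$. Hence
$$\|\mathcal D'-\mathcal D''\|_\star\le\sqrt n\,\Delta,\qquad\|\mathcal D''-\mathcal D\|\le2\Delta .$$

Let $P_i=\sum_{\pi(l)=i}u_lu_l^T$ and $t_{ih}=q_h^TP_iq_h$. Then
$$\mathcal D''-\mathcal D=\sum_i(P_i-q_iq_i^T)\otimes w_i,\qquad\|P_i-q_iq_i^T\|^2=\sum_{h\ne i}(t_{ih}+t_{hi}).$$
The ranks of the matrices $P_i-q_iq_i^T$ sum to at most $2n$. Expand them in eigenvectors, and apply Cauchy–Schwarz, separation and (4):
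$$\|\mathcal D''-\mathcal D\|_\star^2\le2n\sum_{i\ne h}t_{ih}\big(\|w_i\|^2+\|w_h\|^2\big)\le6n\|\mathcal D''-\mathcal D\|^2\le24n\Delta^2 .$$
Since $1+\sqrt{24}<6$, the lemma follows. ∎

**Remark 1.** Apply the same decomposition with the labels $\lambda_iq_i^{\otimes(p-2)}$. It writes any difference $\mathcal Z-\mathcal Z'$ of points of $\mathfrak S$ as a combination of unit rank one tensors with total absolute weight at most $C\sqrt n\|\mathcal Z-\mathcal Z'\|$. By (F1) and (F2), the Gaussian RIP of [1] at $m=\mathcal O(n^2)$ therefore holds on all of $\mathfrak S$.

### C.2 Proof of Lemma 5.2

We prove (a) in a more general form, which is needed below. A *labelled frame* $F$ is a finite family of weights $\mu_\alpha>0$, unit vectors $x_\alpha$ and labels $\ell_\alpha$, with $\sum_\alpha\mu_\alpha x_\alpha x_\alpha^T=I$. For a tuple $\mathcal Y=(Y_j)$ and a unit vector $a$, define
$$\rho(F,\mathcal Y)^2=\sum_{\alpha,j}\mu_\alpha\|(Y_j-\ell_{\alpha j}I)x_\alpha\|^2,\qquad\varepsilon_F(a)=1-\sum_\alpha\mu_\alpha\langle a,x_\alpha\rangle^4 .$$
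The triangle inequality and expansion in the basis $Q$ give
$$|\rho(F,\mathcal Y)-\rho(F,\mathcal D)|\le\|\mathcal Y-\mathcal D\|,\qquad\rho(F,\mathcal D)^2=\sum_{\alpha,i}\mu_\alpha\langle x_\alpha,q_i\rangle^2\|\ell_\alpha-w_i\|^2.\tag{8}$$

Suppose that $\mathcal D$ is $\kappa$-separated. For any probability vector $(t_i)$ and any $\ell$,
$$\sum_it_i\|\ell-w_i\|^2\ge\sum_{i<h}t_it_h\|w_i-w_h\|^2\ge\frac1\kappa\sum_it_i(1-t_i)\|w_i\|^2 .$$
Take $t_i=\langle x_\alpha,q_i\rangle^2$ and sum with weights $\mu_\alpha$. This gives
$$\sum_i\|w_i\|^2\varepsilon_F(q_i)\le\kappa\,\rho(F,\mathcal D)^2.\tag{9}$$
For the frame $(1,u_l,w_l')_l$, we have $\rho(F,\mathcal D)=\|\mathcal D-\mathcal D'\|$ and $\varepsilon_F(q_i)\ge\theta_i(U)$. This proves (a).

For (b), the vectors $q_i$ with $\theta_i(U)<1/2$ have distinct nearest columns of $U$, up to sign. Extend this matching to a permutation, and choose signs so that $\langle q_i,u_i\rangle\ge0$. Then $\|q_i-u_i\|^2\le4\theta_i(U)$ for all $i$.

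Now replace $q_i$ by $u_i$ one mode at a time. In each of the $h$ resulting sums, some other mode carries $q_i$ or $u_i$, so the terms are orthogonal. Each sum thus has squared norm $\sum_i\|c_i\|^2\|q_i-u_i\|^2$. ∎

### C.3 Proof of Lemma 5.3

Put $\Delta=\|\mathcal Y-\mathcal D\|$. We construct a basis $U$, and let $\mathcal D'$ be the orthogonal projection of $\mathcal Y$ onto the tuples diagonal in $U$. It suffices to obtain
$$\|\mathcal D'-\mathcal Y\|\le C\Delta+\zeta\tag{10}$$
with probability at least $1/2$. We can then repeat $\lceil\log_2(1/\xi)\rceil$ times and keep the output nearest to $\mathcal Y$. If $\Delta\ge\|\mathcal Y\|$, every basis satisfies (10). We therefore assume $\Delta<\|\mathcal Y\|$.

**Step 1: shortening the labels.** Apply a fresh Gaussian map into dimension $k_0=\lceil C\log n\rceil$ to the third mode, and mark the images by tildes. With probability at least $3/4$, two things hold:

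- the squared norms of all $w_i$ and $w_i-w_h$ are preserved within a factor $1\pm1/2$, by (F2);
- $\|\tilde{\mathcal Y}-\tilde{\mathcal D}\|\le3\Delta$, by Markov's inequality.

On this event $\tilde{\mathcal D}$ is 9-separated, and $\|\tilde{\mathcal D}\|\le R:=3\|\mathcal Y\|$.

**Step 2: fitting a frame.** We search a net in the short mode, in the spirit of [24]. Let $\mathfrak N$ be the set of points of $(4\sqrt{k_0})^{-1}\mathbb Z^{k_0}$ in the unit ball. It is a $1/4$-net of that ball. By a volume comparison, it has at most $C^{k_0}=n^{\mathcal O(1)}$ points.

Fix an integer $J$, and let $F_0$ be the standard basis with zero labels. Given $F_t$, form
$$\mathfrak L=\big\{\ell+2^{-j}Rv\ :\ \ell\text{ is zero or a label of }F_t,\ \ v\in\mathfrak N,\ \ 0\le j\le J\big\}.$$
Let $F_{t+1}$ minimise $\rho(F,\tilde{\mathcal Y})$ over frames with labels in $\mathfrak L$. It is found by solving the semidefinite program
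$$\min\ \sum_{\ell\in\mathfrak L}\operatorname{tr}\Big(X_\ell\sum_j(\tilde Y_j-\ell_jI)^2\Big)\quad\text{subject to}\quad X_\ell\succeq0,\quad\sum_\ell X_\ell=I,$$
and diagonalising each $X_\ell$. Carathéodory elimination reduces the frame to at most $n^2+1$ elements without changing its cost. The programs therefore keep polynomial size.

Let $\delta_i\le R$ be the distance from $\tilde w_i$ to the set consisting of zero and the labels of $F_t$. By (8), $\sum_i\delta_i^2\le\rho(F_t,\tilde{\mathcal D})^2$. Using the smallest available scale $2^{-j}R\ge\delta_i$, we find a point of $\mathfrak L$ within $\delta_i/2+2^{-J}R$ of $\tilde w_i$.

Compare $F_{t+1}$ with the basis $Q$ labelled by these points. By (8),
$$\rho(F_{t+1},\tilde{\mathcal D})\le6\Delta+\tfrac12\rho(F_t,\tilde{\mathcal D})+\sqrt n\,2^{-J}R .$$
Put $\zeta_0=3\sqrt n\,2^{-J}R$. The frame $F=F_J$ then satisfies $\rho(F,\tilde{\mathcal D})\le12\Delta+\zeta_0$. By (9),
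$$\sum_i\|w_i\|^2\varepsilon_F(q_i)\le C(\Delta+\zeta_0)^2.\tag{11}$$

**Step 3: rounding the frame to a basis.** Draw a set $S$ of $n$ indices with probability $\det\sum_{\alpha\in S}\mu_\alpha x_\alpha x_\alpha^T$. This is a projection determinantal process. It can be sampled in polynomial time [25], and it satisfies
$$\mathbb P(\alpha\in S)=\mu_\alpha,\qquad\mathbb P(\alpha,\beta\in S)=\mu_\alpha\mu_\beta\big(1-\langle x_\alpha,x_\beta\rangle^2\big)\quad(\alpha\ne\beta).$$

Let $B$ have columns $x_\alpha$ for $\alpha\in S$, and let $U=B(B^TB)^{-1/2}$. Since $|1-t|\le|1-t^2|$ for $t\ge0$,
$$\|u_\alpha-x_\alpha\|^2\le\|(I-B^TB)e_\alpha\|^2=\sum_{\beta\in S\setminus\{\alpha\}}\langle x_\alpha,x_\beta\rangle^2 .$$
Taking expectations gives
$$\mathbb E\big[1_{\alpha\in S}\|u_\alpha-x_\alpha\|^2\big]\le\mu_\alpha\varepsilon_F(x_\alpha).\tag{12}$$

Fix $i$, and write $\varepsilon=\varepsilon_F(q_i)$, $t_\alpha=1-\langle q_i,x_\alpha\rangle^2$ and $\nu_\alpha=\mu_\alpha(1-t_\alpha)$. Then $\nu$ is a probability vector with $\sum_\alpha\nu_\alpha t_\alpha=\varepsilon$. Call $\alpha$ *near* if $t_\alpha\le1/2$. For near indices, $\mu_\alpha\le2\nu_\alpha$.

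By Cauchy–Binet, $S$ contains no near index with probability $\det H$, where $H=\sum_{\alpha\text{ not near}}\mu_\alpha x_\alpha x_\alpha^T$. Since $0\preceq H\preceq I$, we have $\det H\le q_i^THq_i\le2\varepsilon$.

The quadratic form $M\mapsto\|M\|^2-\sum_\alpha\mu_\alpha(x_\alpha^TMx_\alpha)^2$ lies between $0$ and $\|M\|^2$, and it equals $\varepsilon_F(a)$ at $M=aa^T$. Hence
$$\varepsilon_F(x_\alpha)\le2\varepsilon+2\|x_\alpha x_\alpha^T-q_iq_i^T\|^2=2\varepsilon+4t_\alpha .$$
Also, $\theta_i(U)\le2t_\alpha+2\|u_\alpha-x_\alpha\|^2$ for every $\alpha\in S$. Combining these bounds with (12),
$$\mathbb E\,\theta_i(U)\le2\varepsilon+\sum_{\alpha\text{ near}}\mu_\alpha(10t_\alpha+4\varepsilon)\le30\varepsilon .$$

By (11) and Markov's inequality, $\sum_i\|w_i\|^2\theta_i(U)\le C(\Delta+\zeta_0)^2$ with conditional probability at least $2/3$. Lemma 5.2(b), with $h=2$, then gives a tuple diagonal in $U$ within $C(\Delta+\zeta_0)$ of $\mathcal D$. Choosing $J=\mathcal O(\log n+\log(2+\|\mathcal Y\|/\zeta))$ so that $C\zeta_0\le\zeta$ proves (10), with overall probability at least $1/2$. ∎
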